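\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\frakD}{\mathfrak{D}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Learn}{\textsc{Learn}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{One Potential for All Rounds:\\ A Short Proof of the Clean Regret Bounds for \Learn{}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online optimization of strongly convex losses when an unknown number $k$ of rounds are outliers. Barik, Krishna and Tan bounded the dynamic regret of their \Learn{} algorithm on the clean rounds, first in bounded domains and then, using experts, in unbounded ones. We derive both bounds from one potential inequality that treats clean and corrupted rounds alike and needs no bound on the domain. The algorithms and their parameters are unchanged, and several terms disappear from the bounds. We also settle an ambiguity in the unbounded theorem. Its bound on the clean losses must cover the experts' iterates, as the original proof requires: if it covers only the points played, the theorem is false. Under that weaker assumption, a one-line update without experts attains the claimed rate.
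\end{abstract}

\section{Introduction}

A learner that works on a data stream must act before it can tell which observations deserve trust. If the environment also drifts, a surprising observation may be a fault to ignore or a change to follow. Guarantees that cover both possibilities are easier to use and extend when their proofs are short.

\paragraph{Online convex optimization (OCO) with outliers}
In round $t\in[T]$ the learner plays a point $\theta_t$ of a convex set $\Theta$ and is then shown a convex loss $f_t$, with minimizer $\omega_t^*$. An adversary corrupts the losses outside a set $\calS$ of clean rounds. The learner knows neither $\calS$ nor $k=T-|\calS|$. Let $\theta_t^*\in\Theta$ minimize the loss of round $t$ before corruption, so that $\theta_t^*=\omega_t^*$ for $t\in\calS$. The \emph{clean dynamic regret} is
\[
  \Reg:=\sum_{t\in\calS}\big(f_t(\theta_t)-f_t(\theta_t^*)\big).
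\]
It is measured against the drift, the size and the displacement of the minimizers:
\[
  V_T:=\sum_{t=1}^{T}\|\theta_{t+1}^*-\theta_t^*\|,\qquad
  \frakD:=\max_{t\in[T]}\|\theta_t^*\|,\qquad
  \delta_\calS:=\max_{t\in[T]}\|\omega_t^*-\theta_t^*\|.
\]
Here $\theta_{T+1}^*:=\theta_T^*$; any other convention only increases $V_T$.

\paragraph{The \Learn{} guarantees}
\citet{bkt24}, henceforth BKT, run gradient descent on a flattened version of $f_t$. Their main result has two parts: their Theorem~3.3 for bounded domains, and their Theorem~3.5 (with explicit constants, Theorem~G.1) for unbounded domains. The proofs keep separate accounts for clean and corrupted rounds and use seven auxiliary lemmas. Table~\ref{tab:results} compares their bounds with ours.

\begin{table}[ht]
\centering
\caption{Clean dynamic regret, up to constant factors. $N$ is the number of experts.}
\label{tab:results}
\small
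\begin{tabular}{lll}
\toprule
Setting & Our upper bound & Additional terms in BKT\\
\midrule
Domain of radius $D$ & $\sqrt{(D^2+DV_T)T}+k\delta_\calS$ & $k$\\
Unbounded domain & $\sqrt{(\frakD^2+\frakD V_T)T}+\sqrt{T\log N}+k\delta_\calS$ & $k+\frakD V_T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

We ask the following question.
\begin{quote}
\emph{\Learn{} does not distinguish clean rounds from corrupted ones. Does its analysis have to?}
\end{quote}
It has to only in the last step, where some nonnegative terms are discarded.

\begin{enumerate}
\item \textbf{One inequality for all rounds.} Lemma~\ref{lem:key} bounds a weighted sum of the optimality gaps of the \emph{observed} losses, corrupted or not. Its proof telescopes a truncated squared distance.
\item \textbf{Bounded domain.} BKT's Theorem~3.3 follows at once, with one term removed. The same argument applies to unbounded domains (Theorem~\ref{thm:bounded}).
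\item \textbf{Unbounded domain.} The lemma and the ordinary analysis of exponential weights give BKT's Theorems~3.5 and~G.1, the latter with two misprints corrected (Theorem~\ref{thm:experts} and Appendix~\ref{app:constants}). No expert bound adapted to outliers is needed.
\item \textbf{The assumption on the clean losses.} The expert theorem assumes that clean losses lie in $[0,B]$. Like BKT's proof, ours uses this at the experts' iterates. The theorem is false if it is assumed only at the points played (Proposition~\ref{prop:counter}), but a simpler update then attains the rate (Proposition~\ref{prop:track}). The main proofs do not depend on these two propositions.
\end{enumerate}

\paragraph{Related works:}
Regret on the clean rounds was introduced by \citet{vanerven21}, for a fixed comparator and known $k$. \citet{zhang25} treat corrupted gradients in unbounded domains, and \citet{sankararaman23} analyze clipped stochastic gradient descent under drift and corruption. The closest work is BKT, and we know of no other proof of their theorems. The algorithms and the estimates in Lemma~\ref{lem:bounds} are theirs; we reprove the estimates more briefly. Our numbering and comments refer to their arXiv text of August 2024. Of the conference version \citep{bkt26} we have seen only the abstract.

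Telescoping the squared distance to a moving comparator goes back to \citet{zinkevich03}. The truncated square is a classical loss in robust statistics, which we use as a potential. Experts on a grid of step sizes appear in \citet{zhang18}, and on a grid of radii in \citet{jacobsen23}. The exponential weights computation, also used by BKT, is that of \citet[Theorem~2.2]{cbl06}. Proposition~\ref{prop:track} damps the rule of playing the previous minimizer \citep{yang16,zhao21}, and is proved by a contraction argument in the manner of \citet{mokhtari16}.

\section{Preliminaries and notation}

The set $\Theta\subseteq\mathbb{R}^d$ is closed and convex, norms are Euclidean, and $\Pi_K$ is the projection onto $K$. Every observed loss $f_t$ is nonnegative and $m$-strongly convex. Its \emph{gap} therefore satisfies
\begin{equation}\label{eq:growth}
  \ell_t(x):=f_t(x)-f_t(\omega_t^*)\ \ge\ \tfrac m2\|x-\omega_t^*\|^2\qquad(x\in\Theta),
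\end{equation}
and $\Reg=\sum_{t\in\calS}\ell_t(\theta_t)$. As in BKT, there are $G,L\ge0$, not both zero, such that the gradient (or chosen subgradient) at each iterate $x$ of round $t$ obeys
\begin{equation}\label{eq:grad}
  \|\nabla f_t(x)\|\le G+L\|x-\omega_t^*\|.
\end{equation}
These assumptions hold throughout. The one outside result we use is Hoeffding's lemma \citep{hoeffding63}: if a random variable $X$ takes values in $[0,\nu]$, then $\log\mathbb{E}e^{-\beta X}\le-\beta\,\mathbb{E}X+\beta^2\nu^2/8$ for all real $\beta$.

\paragraph{\Learn{} loss}
For fixed $a,b>0$, let $g_t:=-a\log(e^{-f_t/a}+b)$. All that matters below is that
\[
  \nabla g_t(x)=\eta_t(x)\nabla f_t(x),\qquad\text{where}\quad \eta_t(x):=\frac1{1+be^{f_t(x)/a}}.
\]
We keep BKT's constants,
\[
  \phi:=\frac1b\max\Big(\frac m{2a},\frac{4a^2}{m^2}\Big),\qquad
  \psi:=G+L\phi,\qquad
  \nu:=\frac1b\max\Big(a,\frac1a\Big),\qquad
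  \xi:=1+be^{B/a},
\]
where $B>0$ is the bound on the clean losses. Thus $f_t(x)\le B$ implies $\xi\eta_t(x)\ge1$. Their constant $\kappa:=\frac1b\max(\frac m{2a},\frac{2a}m)$ appears only when we quote their bounds.

\section{Robust online convex optimization}

Algorithm~\ref{alg:learn} recalls BKT's method. It takes its feasible set as an input, so that it also describes their experts.

\begin{algorithm}[H]
\caption{\Learn{} on a closed convex set $K\subseteq\Theta$ with step size $\alpha>0$}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Start from any $x_1\in K$.
\STATE In round $t$, output $x_t$, observe $f_t$, and set $x_{t+1}=\Pi_K\big(x_t-\alpha\nabla g_t(x_t)\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the weighted gaps}

The weight $\eta_t$ keeps losses and gradients bounded in every round.

\begin{lemma}\label{lem:bounds}
For all $t$ and $x\in\Theta$, we have $\eta_t(x)f_t(x)\le\nu$ and $\eta_t(x)\|x-\omega_t^*\|\le\phi$. Wherever \eqref{eq:grad} holds, $\|\nabla g_t(x)\|\le\psi$.
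\end{lemma}

Both theorems come from the next inequality. Write
\[
  U(R,\alpha):=\frac{R^2+2RV_T}{2\alpha}+\frac{\alpha\psi^2T}2.
\]

\begin{lemma}\label{lem:key}
If $K$ contains $\theta_1^*,\dots,\theta_T^*$, then for every $R>0$ the iterates of Algorithm~\ref{alg:learn} satisfy
\[
  \sum_{t\in[T]\,:\ \|x_t-\theta_t^*\|\le R}\eta_t(x_t)\,\ell_t(x_t)\ \le\ U(R,\alpha)+k\psi\delta_\calS.
\]
\end{lemma}

The sum includes corrupted rounds, and neither $K$ nor the losses need be bounded.

\subsection{Clean dynamic regret analysis}

\subsubsection{Bounded domain}

\begin{theorem}\label{thm:bounded}
Let the learner play the iterates of Algorithm~\ref{alg:learn} with $K=\Theta$, and suppose that $f_t(\theta_t)\le B$ for $t\in\calS$. If $\|\theta\|\le D$ on $\Theta$ and $\alpha=\sqrt{(4D^2+6DV_T)/(\psi^2T)}$, then
\begin{equation}\label{eq:bounded}
  \Reg\le\xi\Big(\psi\sqrt{(4D^2+6DV_T)T}+k\psi\delta_\calS\Big).
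\end{equation}
Moreover, for any $\Theta$, bounded or not, and any $\alpha>0$, we have $\Reg\le\xi\big(U(\sqrt{2B/m},\alpha)+k\psi\delta_\calS\big)$.
\end{theorem}

BKT's Theorem~3.3 is \eqref{eq:bounded} with $\xi k(G\phi+L\kappa)$ added to the right side. The second statement shows that an unbounded domain does not in itself call for experts. They serve to tune the algorithm when $V_T$ is unknown.

\subsubsection{Unbounded domain via an expert framework}

Fix $T\ge2$, $\epsilon>0$, $C\ge2$ and $A_{\max}\ge C\sqrt T$. BKT use one expert $\tau$ for each pair
\[
  (\alpha^\tau,D^\tau)\in\Big\{\frac{\min(2^i,A_{\max})}{\sqrt T}: i\ge1\Big\}\times\Big\{\frac{\epsilon2^j}T:1\le j\le T\Big\}.
\]
There are $N=T\lceil\log_2A_{\max}\rceil$ experts, so $\log N=\calO(\log T)$ whenever $\log A_{\max}$ is at most polynomial in $T$. Expert $\tau$ works in $\Theta^\tau:=\{\theta\in\Theta:\|\theta\|\le D^\tau\}$, which the algorithm presumes nonempty.

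\begin{algorithm}[H]
\caption{\Learn{} with experts}\label{alg:experts}
\begin{algorithmic}[1]
\STATE Expert $\tau$ runs Algorithm~\ref{alg:learn} on $\Theta^\tau$ with step size $\alpha^\tau$, producing $\theta_1^\tau,\theta_2^\tau,\dots$
\STATE Set $\rho_1^\tau=1$ for all $\tau$, and $\beta=\sqrt{8\log N/(T\nu^2)}$.
\STATE In round $t$, play $\theta_t=\sum_\tau\rho_t^\tau\theta_t^\tau/Z_t$, where $Z_t=\sum_\tau\rho_t^\tau$.
\STATE On observing $f_t$, set $\tilde\eta_t=\min_\tau\eta_t(\theta_t^\tau)$ and $\rho_{t+1}^\tau=\rho_t^\tau\exp\big(-\beta\tilde\eta_tf_t(\theta_t^\tau)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:experts}
Suppose that the clean losses evaluated by Algorithm~\ref{alg:experts} lie in $[0,B]$, that is, $f_t(\theta_t^\tau)\le B$ for all $t\in\calS$ and all $\tau$. Then, for every expert $\tau$ with $D^\tau\ge\frakD$,
\begin{equation}\label{eq:master}
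  \Reg\le\xi\Big(U(D^\tau+\frakD,\alpha^\tau)+k\psi\delta_\calS+\nu\sqrt{\tfrac12T\log N}\Big).
\end{equation}
For all values of $\frakD$ and $V_T$,
\begin{equation}\label{eq:rate}
  \Reg=\calO\Big(\sqrt{(\frakD^2+\frakD V_T)T}+k\delta_\calS+\sqrt{T\log N}\Big),
\end{equation}
with a constant depending only on $a,b,m,G,L,B,\epsilon$ and $C$.
\end{theorem}

BKT's Theorem~3.5 absorbs $\delta_\calS$ into the constant and has the further term $\frakD V_T$, so it follows from \eqref{eq:rate}. Appendix~\ref{app:constants} recovers the explicit bounds of their Theorem~G.1.

\paragraph{Where the bound $B$ must hold}
A strongly convex loss cannot be bounded on all of an unbounded domain, so BKT's hypothesis that clean losses lie in $[0,B]$ must refer to particular points. The proofs of their Lemmas~3.4 and~G.2 use it at the experts' iterates, as we do. The text introducing their expert algorithm, however, sets $B=\max_{t\in\calS}f_t(\theta_t)$. With that meaning of $B$, their Theorem~3.5 would give regret $\calO(T^{3/4})$ on the following instances, and so it is false.

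\begin{proposition}\label{prop:counter}
Let $\Theta=\mathbb{R}$, $a=\epsilon=1$, $b=1/e$ and $A_{\max}=T^{3/4}$, and start all experts at $0$. For infinitely many $T$ there are losses with $k=0$, $m=L=2$, $G=0$ and $\frakD+V_T=\calO(T^{1/4})$ on which Algorithm~\ref{alg:experts} has $\max_tf_t(\theta_t)\le2$ and $\Reg=(1+o(1))T$.
\end{proposition}

The rate itself is still attainable. The protocol reveals all of $f_t$, so the learner may minimize it once in place of running $N$ experts.

\begin{proposition}\label{prop:track}
Let $\theta_1\in\Theta$ and $\theta_{t+1}=\theta_t+\eta_t(\theta_t)(\omega_t^*-\theta_t)$. If $f_t(\theta_t)\le B$ for $t\in\calS$, then
\[
  \Reg\le\xi^2\psi\big(\|\theta_1-\theta_1^*\|+V_T+k\phi\big).
\]
\end{proposition}

Since $V_T\le2\frakD T$, we have $V_T\le\sqrt{2\frakD V_TT}$. For a fixed $\theta_1$, this bound is therefore within the rate of BKT's Theorem~3.5.

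\paragraph{An overview of proof techniques}
BKT bound the effect of a corrupted gradient in absolute value, which leads to products of gradient norms and distances. We keep its sign. A corrupted loss is still convex, so its gradient step makes progress toward $\omega_t^*$, which is within $\delta_\calS$ of $\theta_t^*$. One inequality then serves every round. Truncating the potential at radius $R$ makes it $R$-Lipschitz, so the drift costs $RV_T$ on any domain. Finally, we remove the weights only at the end, when every term is nonnegative. This lets exponential weights run over all $T$ rounds with no charge for outliers. It also avoids a gap in the proof of BKT's Lemma~3.4, which removes the weights from terms of either sign. Complete proofs are in the appendices.

\section{Conclusion and future work}

Both clean regret bounds for \Learn{} follow from one inequality on the weighted gaps of the observed losses. Proposition~\ref{prop:track} needs the loss bound only at the points played, but it minimizes each loss exactly. We do not know whether the rate \eqref{eq:rate} can be reached under that assumption with one gradient per round and no knowledge of $V_T$.

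\begin{thebibliography}{99}
\bibitem[Barik et~al.(2024)]{bkt24} A.~Barik, A.~Krishna and V.~Y.~F. Tan. LEARN: An invex loss for outlier oblivious robust online optimization. arXiv:2408.06297, 2024.
\bibitem[Barik et~al.(2026)]{bkt26} A.~Barik, A.~Krishna and V.~Y.~F. Tan. Dynamic regret in outlier-oblivious online optimization using nonconvex robust losses. \emph{UAI}, PMLR 337:328--363, 2026.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Hoeffding(1963)]{hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem[Jacobsen and Cutkosky(2023)]{jacobsen23} A.~Jacobsen and A.~Cutkosky. Unconstrained online learning with unbounded losses. \emph{ICML}, 2023.
\bibitem[Mokhtari et~al.(2016)]{mokhtari16} A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie and A.~Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. \emph{CDC}, 2016.
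\bibitem[Sankararaman and Narayanaswamy(2023)]{sankararaman23} A.~Sankararaman and B.~Narayanaswamy. Online robust non-stationary estimation. \emph{NeurIPS}, 2023.
\bibitem[van Erven et~al.(2021)]{vanerven21} T.~van Erven, S.~Sachs, W.~M. Koolen and W.~Kot{\l}owski. Robust online convex optimization in the presence of outliers. \emph{COLT}, 2021.
\bibitem[Yang et~al.(2016)]{yang16} T.~Yang, L.~Zhang, R.~Jin and J.~Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. \emph{ICML}, 2016.
\bibitem[Zhang and Cutkosky(2025)]{zhang25} J.~Zhang and A.~Cutkosky. Unconstrained robust online convex optimization. \emph{ICML}, 2025.
\bibitem[Zhang et~al.(2018)]{zhang18} L.~Zhang, S.~Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.
\bibitem[Zhao and Zhang(2021)]{zhao21} P.~Zhao and L.~Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. \emph{L4DC}, 2021.
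\bibitem[Zinkevich(2003)]{zinkevich03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Bounds on the Weighted Gaps}

\subsection{Proof of Lemma~\ref{lem:bounds}}

\begin{proof}
Write $\eta=\eta_t(x)$, $f=f_t(x)$ and $r=\|x-\omega_t^*\|$. Since $e^{f/a}\ge\max(1,f/a)$, we have $\eta\le\min(1,1/b)$ and $\eta f\le a/b\le\nu$. By \eqref{eq:growth}, $r^2\le2f/m$, so
\[
  (\eta r)^2\le\frac1b\cdot\frac{2\eta f}m\le\frac1{b^2}\cdot\frac{2a}m\le\phi^2.
\]
The last step is $\sqrt y\le\max(1/y,y^2)$ at $y=2a/m$. By \eqref{eq:grad}, $\|\nabla g_t(x)\|\le\eta G+L\eta r\le\psi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $v_t=\nabla g_t(x_t)$ and $e_t=\|\omega_t^*-\theta_t^*\|$, so that $\|v_t\|\le\psi$ and $\sum_te_t\le k\delta_\calS$. In every round, convexity of $f_t$ gives
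\begin{equation}\label{eq:sign}
  \inner{v_t}{x_t-\theta_t^*}\ \ge\ \inner{v_t}{x_t-\omega_t^*}-\psi e_t\ \ge\ \eta_t(x_t)\ell_t(x_t)-\psi e_t.
\end{equation}
The potential $\Phi(z):=\frac12\min(\|z\|,R)^2$ is $R$-Lipschitz and takes values in $[0,R^2/2]$. Put $w_t=\eta_t(x_t)\ell_t(x_t)$ if $\|x_t-\theta_t^*\|\le R$, and $w_t=0$ otherwise. Then
\begin{equation}\label{eq:step}
  \Phi(x_{t+1}-\theta_t^*)\ \le\ \Phi(x_t-\theta_t^*)-\alpha w_t+\alpha\psi e_t+\tfrac12\alpha^2\psi^2.
\end{equation}
Indeed, if $\|x_t-\theta_t^*\|>R$, the potential on the right already has its maximum value. Otherwise, since $\theta_t^*\in K$ and projection is nonexpansive, the left side is at most
\[
  \tfrac12\|x_t-\theta_t^*-\alpha v_t\|^2=\Phi(x_t-\theta_t^*)-\alpha\inner{v_t}{x_t-\theta_t^*}+\tfrac12\alpha^2\|v_t\|^2,
\]
and \eqref{eq:sign} applies.

Replacing $\theta_t^*$ by $\theta_{t+1}^*$ on the left of \eqref{eq:step} costs at most $R\|\theta_{t+1}^*-\theta_t^*\|$. The sum over $t$ then telescopes to
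\[
  \alpha\sum_{t=1}^Tw_t\le\tfrac12R^2+RV_T+\alpha k\psi\delta_\calS+\tfrac12\alpha^2\psi^2T.\qedhere
\]
\end{proof}

\section{Bounds on the Clean Dynamic Regret}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
Take $R=2D$ for the first statement and $R=\sqrt{2B/m}$ for the second. Every clean round has $\xi\eta_t(\theta_t)\ge1$ and $\|\theta_t-\theta_t^*\|\le R$, in the second case by \eqref{eq:growth}. All gaps are nonnegative, so Lemma~\ref{lem:key} gives $\Reg\le\xi(U(R,\alpha)+k\psi\delta_\calS)$. For $R=2D$, use $R^2+2RV_T\le4D^2+6DV_T$ and substitute $\alpha$ to obtain \eqref{eq:bounded}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:experts}}

\begin{proof}
By Lemma~\ref{lem:bounds}, $\tilde\eta_tf_t(\theta_t^\tau)\in[0,\nu]$ for all $t$ and $\tau$. Hoeffding's lemma, with $\tau$ drawn with probability $\rho_t^\tau/Z_t$, and then convexity of $f_t$, give
\[
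  \log(Z_{t+1}/Z_t)\le-\beta\tilde\eta_tf_t(\theta_t)+\beta^2\nu^2/8.
\]
Sum over all rounds, and use $Z_1=N$ and $Z_{T+1}\ge\rho_{T+1}^\tau$. For every $\tau$ this yields
\[
  \sum_{t=1}^T\tilde\eta_t\big(f_t(\theta_t)-f_t(\theta_t^\tau)\big)\le\frac{\log N}\beta+\frac{\beta\nu^2T}8=\nu\sqrt{\tfrac12T\log N}.
\]
The left side is unchanged if $f_t$ is replaced by $\ell_t$. Gaps are nonnegative, $\xi\tilde\eta_t\ge1$ on clean rounds, and $\tilde\eta_t\le\eta_t(\theta_t^\tau)$ always. Hence
\[
  \frac\Reg\xi\ \le\ \sum_{t=1}^T\tilde\eta_t\ell_t(\theta_t)\ \le\ \sum_{t=1}^T\eta_t(\theta_t^\tau)\ell_t(\theta_t^\tau)+\nu\sqrt{\tfrac12T\log N}.
\]
If $D^\tau\ge\frakD$, apply Lemma~\ref{lem:key} with $K=\Theta^\tau$ and $R=D^\tau+\frakD$. Its sum then contains every round, which proves \eqref{eq:master}.

For \eqref{eq:rate}, put $M=\sqrt{\frakD^2+\frakD V_T}$ and $c=\min(\epsilon,C)$. By convexity $f_t(\theta_t)\le B$ on clean rounds. So if $M\ge c\sqrt T$, then $\Reg\le BT\le(B/c)M\sqrt T$. Otherwise $\frakD<\epsilon\sqrt T\le\epsilon2^T/T$ and $M<A_{\max}$, so some expert has
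\[
  \frakD\le D^\tau\le2\frakD+2\epsilon/T,\qquad \max(M,2)\le\alpha^\tau\sqrt T\le\max(2M,2).
\]
Since $V_T\le2\frakD T$, the radius $R=D^\tau+\frakD$ satisfies
\[
  R^2+2RV_T\le(3\frakD+2\epsilon)^2+6\frakD V_T+8\epsilon\frakD=\calO\big((1+M)^2\big).
\]
Thus $U(R,\alpha^\tau)=\calO((1+M)\sqrt T)$, and \eqref{eq:master} gives \eqref{eq:rate} because $N\ge2$.
\end{proof}

\subsection{Comparison with the explicit bounds of BKT}\label{app:constants}

Let $Q=32\frakD^2+24\frakD V_T$, $\alpha^*=\sqrt{Q/(\psi^2T)}$ and $W=\psi\sqrt{QT}$. BKT's Theorem~G.1 has five cases. The first four assert that
\[
  \Reg\le\xi\Big(X+k(G\phi+L\kappa+\nu)+k\psi\delta_\calS+\nu\sqrt{\tfrac12T\log N}\Big),
\]
with $X$ as in the table below. (They write $T\log_2A_{\max}$ for $N$, omitting the ceiling.) By \eqref{eq:master}, it suffices to name an expert with $D^\tau\ge\frakD$ and $U:=U(D^\tau+\frakD,\alpha^\tau)\le X$.

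The first three cases assume $2\epsilon/T\le\frakD\le\epsilon2^T/T$. There we take $D^\tau\in[\frakD,2\frakD]$, so that $U\le Q/(4\alpha^\tau)+\alpha^\tau\psi^2T/2$, and we use $Q/\alpha^*=\alpha^*\psi^2T=W$. In the fourth we take $D^\tau=2\epsilon/T$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Case & $\alpha^\tau$ & Bound on $U$ & $X$\\
\midrule
$\frac2{\sqrt T}\le\alpha^*\le\frac{A_{\max}}{\sqrt T}$ & in $[\frac{\alpha^*}2,\alpha^*]$ & $W$ & $\frac32W$\\
$\alpha^*\le\frac2{\sqrt T}$ & $\frac2{\sqrt T}$ & $\frac W4+\psi^2\sqrt T$ & $W+(\psi^2+8\frakD^2)\sqrt T$\\
$\alpha^*\ge\frac{A_{\max}}{\sqrt T}$ & $\frac{A_{\max}}{\sqrt T}$ & $\frac Q{4C}+\frac W2$ & $\frac Q{2C}+\frac W2$\\
$\frakD<\frac{2\epsilon}T$ & $\frac2{\sqrt T}$ & $\frac{4\epsilon^2}{T^{3/2}}+\frac{2\epsilon V_T}{\sqrt T}+\psi^2\sqrt T$ & $\frac{8\epsilon^2}{T^{3/2}}+\frac{6\epsilon V_T}{\sqrt T}+\psi^2\sqrt T$\\
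\bottomrule
\end{tabular}
\end{center}

The fifth case, $\frakD>\epsilon2^T/T$, is a direct estimate, as in BKT. Every expert is within $2\frakD$ of $\theta_t^*$, so convexity and \eqref{eq:grad} give $\ell_t(\theta_t)\le2\frakD(G+2L\frakD)$ on clean rounds. Since $T<\log_2(\frakD T/\epsilon)$,
\[
  \Reg\le2\frakD(G+2L\frakD)\log_2(\frakD T/\epsilon).
\]
BKT print this without the factor $L$. The losses $\frac L2(\theta-\frakD)^2$ on $\mathbb{R}$, with $L\to\infty$, show that the factor is needed.

\section{Losses Bounded Only at the Points Played}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
We scatter the experts in one round, and then put the minimizer near their mean but far from each of them. Let $s\to\infty$ through powers of two, and let $T=16^s$. The step sizes are $2^{i-2s}$ for $1\le i\le3s$, and the radii are also integer powers of two.

Take $f_1(\theta)=(\theta-1)^2$. Then $\eta_1(0)=1/2$ and $\nabla g_1(0)=-1$. Expert $\tau$ moves to $z^\tau=\min(\alpha^\tau,D^\tau)$, which is a power of two and at most $T^{1/4}$. The weights remain equal, so $\mu:=\theta_2$ is the mean of the $z^\tau$. Fewer than $5s$ of the $T$ radii are below $T^{1/4}$, so $\mu$ is asymptotic to the mean step size:
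\[
  \mu=(1+o(1))\frac P3,\qquad P:=\frac{2^{s+1}}s=\frac{8\,T^{1/4}}{\log_2T}.
\]
Since $P$ is a power of two, no power of two lies strictly between $P/4$ and $P/2$. For large $s$, every $z^\tau$ is therefore at distance at least $P/13$ from $\mu+1$.

Take $f_t(\theta)=(\theta-\mu-1)^2$ for $t\ge2$. Then $\frakD=\mu+1$ and $V_T=\mu$. While an expert is within distance $1$ of its $z^\tau$, its distance from $\mu+1$ lies in $[P/14,\,2T^{1/4}]$. Hence $\eta_t(\theta_t^\tau)\le e^{1-P^2/196}$, which decays faster than any power of $T$. Its step size, gradient and loss are polynomially bounded in $T$, and so is $\beta$. For large $s$, induction on $t$ now shows that each $\theta_t^\tau$ and each $\log\rho_t^\tau$ changes by at most $T^{-2}$ in every round $t\ge2$, and so by at most $1/T$ in total.

It follows that $\theta_t=\mu+o(1)$ uniformly over $2\le t\le T$. In every round the learner's loss is $1+o(1)$, and the minimum loss is $0$.
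\end{proof}

\subsection{Proof of Proposition~\ref{prop:track}}

\begin{proof}
Write $r_t=\|\theta_t-\theta_t^*\|$ and $\eta_t=\eta_t(\theta_t)$. The update is a convex combination, so it stays in $\Theta$. On a clean round, $\|\theta_{t+1}-\theta_t^*\|=(1-\eta_t)r_t$. On a corrupted round, $\|\theta_{t+1}-\theta_t^*\|\le r_t+\phi$ by Lemma~\ref{lem:bounds}. In both cases $r_{t+1}\le\|\theta_{t+1}-\theta_t^*\|+\|\theta_{t+1}^*-\theta_t^*\|$, and summing gives
\[
  \sum_{t\in\calS}\eta_tr_t\le r_1+V_T+k\phi.
\]
On a clean round, convexity, Lemma~\ref{lem:bounds} and $\xi\eta_t\ge1$ give $\ell_t(\theta_t)\le\|\nabla f_t(\theta_t)\|\,r_t\le\psi r_t/\eta_t\le\xi^2\psi\,\eta_tr_t$. Sum this over $t\in\calS$.
\end{proof}

\end{document}
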